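# Localized Random Experiments: False Discovery Rate Control with Optimal Power for Collinear Predictors of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The T-Rex selector aims to maximize power subject to false discovery rate (FDR) control, at a cost linear in the number of variables and without modelling their covariance. Its theory requires independent null variables. We solve this problem asymptotically for locally dependent predictors, which may be arbitrarily collinear, when the positions and signs of the effects are random. The proposed local T-Rex selector terminates its forward pass against independent dummies and resolves collinearity by a randomized competition among neighbouring variables. We prove that it controls the FDR without knowledge of the effect sizes and without any lower bound on them, even if each variable has polynomially many neighbours. For smaller neighbourhoods, including all of polylogarithmic size, its power matches that of an oracle that knows the covariance and the effect sizes and has unlimited computing time. No pruning, restricted eigenvalue or irrepresentability condition is needed.

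## I. Introduction and Motivation

In a genome-wide association study, a small set of active variables must be found among millions of candidates, many of which are almost copies of their neighbours. A useful selector must keep the FDR low, reach a high true positive rate (TPR), and avoid forming a $p\times p$ covariance matrix.

Machkour, Muma and Palomar [1] designed the T-Rex selector for this task. Unlike model-X knockoffs [2], it uses dummies that ignore the covariance. It estimates the number of false discoveries from a dummy count and from the frequencies with which variables are picked in random experiments. However, its analysis assumes, among other things, that the null variables are independent of each other and of the active ones. A dependency-aware variant [3] penalizes correlated variables at a cost in power. Virtual dummies [4] reduce the computation but leave the selection law unchanged. Koka and Muma [5] report FDR violations under dependence and propose a remedy whose FDR they evaluate only empirically.

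Other approaches exclude strong collinearity or require a model for it. The debiased Lasso [6] needs a well-conditioned covariance. The Lasso recovers random supports if the coherence is small and all effects are large [7]. Screening methods for sparse Gram matrices [8], [9] attain the optimal exponent of the Hamming error, with tuning that depends on the signal. Near-optimal power under FDR control is available for a known isotropic design and a known prior [10]. The closest methods in practice are those of Bayesian fine-mapping [11], [12]. They approximate posterior inclusion probabilities, which give FDR control [13], [14] provided that the prior and the approximation are correct.

The obstacle for the T-Rex selector is easy to describe. When two columns are nearly equal, the noise decides which one enters first. All random experiments share that noise, so they can vote unanimously for a variable that is wrong half of the time. We randomize the competition so that the votes reflect this uncertainty, whatever the effect sizes are.

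The main theoretical results are as follows:

1. The resulting selector asymptotically controls the FDR, even conditionally on the data (Theorem 1). This includes the global null and models in which almost all effects are too weak to detect.
2. No selector with this guarantee at a smaller target level has an asymptotically higher TPR (Theorem 2).
3. Averaging over the positions of the effects cannot be avoided. On one covered design, every selector that is valid for each fixed coefficient vector has TPR at most $2\alpha+o(1)$, while ours has TPR tending to one (Theorem 3).

Several ingredients are borrowed. The FDP estimator has the form used in [1]. Weights proportional to $e^{z^2/2}$ are standard in fine-mapping [11], and clumping [15] and the subtraction of distant effects [16] are standard in genetics. Lemma 1 uses Huber's least favourable density [17]. To our knowledge, the prior-free calibration and the resulting guarantees are new.

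*Notation:* Limits are taken as $p\to\infty$, and $\ell=\log p$. The standard normal density and upper tail are $\varphi$ and $Q$. "With high probability" means with probability tending to one. Constants $C$ may change from line to line.

*Organization:* Section II introduces the model and the selector. Section III presents the main results, and Section IV concludes. Technical proofs and the computational complexity are given in the appendices.

## II. The Local T-Rex Selector

### A. FDR and TPR

Let $\mathcal A$ be the active set and $k=|\mathcal A|$. For a selector $\widehat{\mathcal A}=\widehat{\mathcal A}(X,y)$,

$$\mathrm{FDP}=\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{TPR}=\frac{\mathbb E|\widehat{\mathcal A}\cap\mathcal A|}{k\vee1}.$$

**Definition 1 (Conditional control).** A selector *controls the FDR conditionally* at level $\alpha\in(0,1)$ if
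$$\mathbb E\big(\mathbb E[\mathrm{FDP}\mid X,y]-\alpha\big)_+\to0 .$$

This implies $\mathrm{FDR}\le\alpha+o(1)$, and it is implied by $\mathrm{FDP}\le\alpha+o_P(1)$. It excludes the useless rule that gains power by selecting everything with probability $\alpha$.

### B. Model and Designs

The columns $x_j$ of $X\in\mathbb R^{n\times p}$ have unit norm, and
$$y=X\beta+\epsilon,\qquad \beta=\sum_{a=1}^k s_ab_ae_{J_a},\qquad \epsilon\sim\mathcal N(0,I_n).$$
The number $k\ge0$ and the magnitudes $b_a>0$ are unknown and may depend on $p$. The positions $J_a$ are drawn uniformly without replacement, and the signs $s_a$ are fair. Positions, signs, noise and design are independent.

For a threshold $\theta\in(0,1)$, the *neighbourhood* of $j$ is $\mathcal V_j=\{i:|x_i^\top x_j|\ge\theta\}$. Fix $\gamma\in(0,1)$ and a sufficiently small $c_0=c_0(\gamma)>0$. We assume
$$k\le p^{1-\gamma},\qquad d\le p^{c_0},$$
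where $d$ is defined by one of the following settings.

**Setting F (fixed design).** The matrix $X$ is deterministic and $d=\max_j|\mathcal V_j|$. With $\Lambda=\max_j\sum_{i\notin\mathcal V_j}(x_i^\top x_j)^2$ and $B=\sqrt\ell\vee\max_ab_a$,
$$B^2\big(\theta\ell+\sqrt{k\Lambda\ell/p}\big)\to0. \tag{1}$$

**Setting G (Gaussian design, strong effects).** There are $n\ge p^\gamma$ independent $\mathcal N(0,\Sigma)$ rows. They are split into two equal halves, and within each half every column is scaled to norm $1/\sqrt2$. The correlation matrix $\Sigma$ is unknown and has at most $d$ nonzero entries per row, at unknown places. We take $\theta=\ell/\sqrt n$ and assume
$$k\le np^{-\gamma},\qquad \max_ab_a^2\le B^2:=np^{-\gamma},\qquad \sum_ab_a^2\le np^{c_0}.$$

**Remark 1.** Neither setting restricts the correlations inside a neighbourhood. Duplicated and linearly dependent columns are allowed. Setting G permits a constant or growing signal-to-noise ratio $\sum_ab_a^2/n$.

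Setting F needs no distributional assumption and permits dense correlations. For example, suppose that the rows are Gaussian and that $\|\Sigma\|_{\rm op}$ and $B$ are polylogarithmic. Take $\theta=(B\ell)^{-2}$ and $1\le k\le n/\ell^{C}$ with $C$ large. With high probability all sample correlations are within $O(\sqrt{\ell/n})$ of $\Sigma$. Then $d$ is polylogarithmic, $\Lambda=O(\|\Sigma\|_{\rm op}+p\ell/n)$, and (1) holds.

### C. The Local T-Rex Selector: Methodology

A *forward pass* visits variables in order of decreasing absolute score. It declares a variable a *lead* if its neighbourhood is disjoint from those of all earlier leads. Set $\omega=\ell^{1/4}$ and $m=\ell^{-1/8}$.

**Step 1 (Local responses).** In Setting F, put $y^{[j]}=y$. In Setting G, do the following for each half $r$, with $r'$ denoting the other half. Compute
$$u=2X^{(r)\top}y^{(r)},\qquad \mathcal V^{(r)}_j=\{i:|2x_i^{(r)\top}x_j^{(r)}|\ge\theta/2\}.$$
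Using these scores and neighbourhoods, run a forward pass over the variables with $|u_i|\ge\lambda:=p^{\gamma/8}$. On half $r'$, define $y^{[j]}=y^{(r')}-\sum_iu_ix_i^{(r')}$, summing over the leads $i$ with $\mathcal V_i^{(r)}\cap\mathcal V_j^{(r)}=\varnothing$.

In both settings, the score of variable $j$ is $z_j=x_j^\top y^{[j]}$.

**Step 2 (Termination).** Let $D(t)=2pQ(t)$. This is the expected number of $p$ independent standard normal dummy scores whose absolute value exceeds $t$. Define levels $t_0>t_1>\cdots$ by $D(t_q)=2^q/\ell$. Run a forward pass on $z$, and let $R(t)$ be the number of leads with $|z_j|\ge t$. Terminate at the first level $\hat t=t_q$ with $R(t_q)<2^q$. There are $O(\ell)$ possible levels, and all are at most $1.5\sqrt\ell$ for large $p$.

**Step 3 (Random experiments).** Each visited variable competes with its neighbours.

**Definition 2 (Relative occurrence).** For $w\in\mathbb R^n$, write $w_i=|x_i^\top w|$ and
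$$\Phi_j(w)=\Big[\sum_{i\in\mathcal V_j}\exp\Big\{\frac{w_i^2-w_j^2}{2}+\omega|w_i-w_j|\Big\}\Big]^{-1}. \tag{2}$$
The relative occurrence of $j$ is $\Phi(j)=\Phi_j(y^{[j]})$.

In words: *$\Phi(j)$ is the probability that $j$ wins a forward selection step in which each criterion $w_i^2/2$ is perturbed by independent Gumbel noise and each rival receives the bonus $\omega|w_i-w_j|$.* Since (2) is explicit, the experiments need not be simulated.

**Step 4 (Deflation).** Put
$$T_j(t)=t+m+\frac{2\log|\mathcal V_j|}{t},\qquad \Phi'(j)=\Phi(j)\,\mathbb 1\{|z_j|\ge T_j(\hat t)\}.$$

**Step 5 (Fusion).** Rank the variables with $\Phi'(j)>0$ by decreasing $\Phi'$. Output the largest initial segment $\widehat{\mathcal A}$ with
$$\widehat{\mathrm{FDP}}(\widehat{\mathcal A}):=\frac{D(\hat t)+\sum_{j\in\widehat{\mathcal A}}(1-\Phi'(j))}{|\widehat{\mathcal A}|}\le\alpha, \tag{3}$$
or the empty set if there is none.

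### D. Problem Statement

The goal is to maximize the TPR subject to conditional FDR control. In [1], the corresponding maximization runs over the tuning parameters of one algorithm. Here it runs over all selectors, including those that use $\Sigma$, $k$ and $b_1,\dots,b_k$.

## III. Main Results

Let $\mathcal G_j=\mathcal V_j$ in Setting F and $\mathcal G_j=\{i:\Sigma_{ij}\ne0\}$ in Setting G. Distances refer to this graph, so a ball of radius $r$ has at most $d^r$ elements. By Lemma 2 below, $\mathcal V_j\subseteq\mathcal G_j$ for all $j$ with high probability. Apart from that lemma, all moment calculations are conditional on such an $X$.

An effect is *isolated* if no other effect lies within distance 4. A given effect fails to be isolated with probability at most $kd^4/p=o(1)$.

### A. FDR Control

We begin with a single effect. Let $\mathbb E_{i,b}$ denote expectation when $w=\pm bx_i+\epsilon$ with a fair sign, and let $\mathbb E_0$ refer to $w=\epsilon$. The likelihood ratio and the posterior probability of position $j$ within $\mathcal V_j$ are
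$$L_i=\cosh(bw_i)e^{-b^2/2},\qquad \pi_j(w,b)=\frac{L_j}{\sum_{i\in\mathcal V_j}L_i}.$$
The first lemma shows that $\Phi_j$, which does not use $b$, hardly ever exceeds $\pi_j$.

**Lemma 1 (Prior-free calibration).** *For every design, every $j$, and all $b,\omega>0$,*
$$\sum_{i\in\mathcal V_j}\mathbb E_{i,b}(\Phi_j-\pi_j)_+\le\delta(\omega):=2\Big(\frac{\varphi(\omega)}{\omega}-Q(\omega)\Big). \tag{4}$$
*Moreover, if $T\ge b$ and $\kappa\ge(\log|\mathcal V_j|)/T$, then*
$$\sum_{i\in\mathcal V_j}\mathbb E_{i,b}\big[\Phi_j\mathbb 1\{w_j\ge T\}\big]\le2e^{\kappa^2/2}Q(T-b-\kappa). \tag{5}$$

*Proof.* Let $H(u)=u^2/2$ for $|u|\le\omega$, and $H(u)=\omega|u|-\omega^2/2$ otherwise. Define
$$f(u)=\tfrac12\big(e^{-(u-b)^2/2}+e^{-(u+b)^2/2}\big),\qquad g(u)=\tfrac12\big(e^{-H(u-b)}+e^{-H(u+b)}\big).$$
Then $f\le g$, and $\log g$ is $\omega$-Lipschitz. Hence
$$L_i=e^{w_i^2/2}f(w_i)\le e^{w_i^2/2+\omega|w_i-w_j|}g(w_j).$$
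Summing over $i$ gives $\Phi_j\sum_iL_i\le e^{w_j^2/2}g(w_j)$. The left side of (4) therefore equals
$$\mathbb E_0\Big(\Phi_j\sum_iL_i-L_j\Big)_+\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}(g-f)=\delta(\omega).$$

For (5), put $\Delta_i=w_j-w_i$. By (2), $1/\Phi_j\ge\sum_ie^{-w_j\Delta_i}\ge1$. If $w_j\ge T$, Hölder's inequality gives
$$\sum_ie^{-b\Delta_i}\le\Big(\sum_ie^{-w_j\Delta_i}\Big)^{b/w_j}|\mathcal V_j|^{1-b/w_j}\le\frac{e^{\kappa(w_j-b)}}{\Phi_j}.$$
Since $L_i\le e^{bw_j-b^2/2}e^{-b\Delta_i}$, the left side of (5) is at most $2\int_T^\infty\varphi(u-b)e^{\kappa(u-b)}du$, which equals the right side. ∎

**Remark 2.** The bound (4) holds in finite samples and does not depend on the number of neighbours or on their correlations. For example, $\delta(2)<0.009$.

We now return to $k$ effects. Define
$$z_j^\circ=x_j^\top\Big(\epsilon+\sum_{a:J_a\in\mathcal V_j}s_ab_ax_{J_a}\Big).$$
Let $I_j$ be the event that exactly one effect $a$ lies within distance 3 of $j$, and that $J_a\in\mathcal V_j$. On $I_j$, put
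$$y^\circ=s_ab_ax_{J_a}+\epsilon,\qquad \Phi_j^\circ=\Phi_j(y^\circ),\qquad \Pi_j=\pi_j(y^\circ,b_a).$$
Off $I_j$, put $\Pi_j=0$.

Fix $a$ and condition on $X$, on the other effects, all farther than 3 from $j$, and on $J_a\in\mathcal V_j$. Then $J_a$ is uniform on $\mathcal V_j$, and $y$ and $y^\circ$ determine each other. Bayes' rule and summation over $a$ give
$$\mathbb E\big[h\,\mathbb 1_{I_j}\mathbb 1\{j\in\mathcal A\}\big]=\mathbb E[h\,\Pi_j] \tag{6}$$
for every nonnegative function $h$ of $(X,y,z_j^\circ,\Pi_j)$.

The next three lemmas are proved in Appendix A.

**Lemma 2 (Localization).** *There are deterministic $\eta=o(\ell^{-1/2})$ and $\eta'=o(1)$ such that, with high probability, the following hold for all $j$:*

- *$\mathcal V_j\subseteq\mathcal G_j$ and $|z_j-z_j^\circ|\le\eta$;*
- *if $I_j$ holds and $|z_j|\ge5\omega$, then $|\Phi(j)-\Phi_j^\circ|\le\eta'\Phi_j^\circ+p^{-2}$.*

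Put $M(t)=\sum_aQ(t-b_a)$. Call a level $t$ *admissible* if $t\ge\sqrt{\gamma\ell}$ and $M(t)\le\ell^3D(t)$.

**Lemma 3 (Termination).** *With high probability, $\hat t$ is admissible and $D(\hat t)\le4(k+1)/\ell$.*

Several weak effects can combine to imitate one strong effect at a null variable. Such combinations are rare compared with $k$. This is not enough for FDR control, because the number of discoveries may be far smaller than $k$. The next lemma shows that, at an admissible level, they are rare even compared with the dummy count.

**Lemma 4 (Combinations of effects).** *Let $Y_2(t)$ count the variables $j$ that have at least two effects within distance 3 and for which $|x_j^\top\epsilon|$ plus the sum of their magnitudes is at least $t$. For admissible $t$ and large $p$,*
$$\mathbb EY_2(t)\le p^{-\gamma^2/64}D(t).$$

**Theorem 1 (FDR control).** *In Settings F and G, the local T-Rex selector controls the FDR conditionally at level $\alpha$. In particular, $\mathrm{FDR}\le\alpha+o(1)$.*

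*Proof.* We first show that, with high probability,
$$\sum_{j=1}^p\big((1-\eta')\Phi'(j)-\Pi_j\big)_+\le D(\hat t). \tag{7}$$
For each $j$, either $\mathcal V_j$ contains no effect, or $I_j$ holds, or at least two effects lie within distance 3. On the event of Lemma 2, the left side of (7) is thus at most $Y_0(\hat t)+Y_1(\hat t)+Y_2(\hat t)+1/p$ whenever $\hat t$ is admissible. Here
$$Y_0(t)=\#\{j:|x_j^\top\epsilon|\ge t+m-\eta\},$$
$$Y_1(t)=\sum_j\mathbb 1_{I_j}(\Phi_j^\circ-\Pi_j)_+\mathbb 1\{|z_j^\circ|\ge T_j(t)-\eta\}.$$

Fix an admissible $t$. We use $\eta\le m/2$ and
$$Q(x+v)\le Q(x)e^{-xv-v^2/2}\qquad(x,v\ge0). \tag{8}$$
This gives $\mathbb EY_0(t)\le e^{-tm/2}D(t)$. Next,
$$\mathbb EY_1(t)\le\sum_a\frac1p\sum_j\sum_{i\in\mathcal V_j}\mathbb E_{i,b_a}\big[(\Phi_j-\pi_j)_+\mathbb 1\{w_j\ge T_j(t)-\eta\}\big].$$
To bound the sum over $i$, put $x=t-b_a$.

- If $x\le\omega/2$, then (4) bounds it by $e^{-\omega^2/2}\le e^{-\omega^2/4}Q(x)$.
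- If $x>\omega/2$, then (5) with $\kappa=(\log|\mathcal V_j|)/t$ bounds it by $2e^{\kappa^2/2}Q(x+\kappa+m/2)$. By (8), this is at most $2e^{-\omega m/4}Q(x)$.

Since $\omega m=\ell^{1/8}$, we obtain
$$\mathbb EY_1(t)\le2e^{-\ell^{1/8}/4}M(t)\le2\ell^3e^{-\ell^{1/8}/4}D(t).$$
Together with Lemma 4, this yields $\mathbb E[Y_0(t)+Y_1(t)+Y_2(t)]=o(1/\ell)D(t)$, uniformly over admissible levels. There are $O(\ell)$ levels, and $D(t)\ge1/\ell$. Markov's inequality, a union bound and Lemma 3 now prove (7).

By (6), $\mathbb P(j\in\mathcal A\mid X,y)\ge\mathbb E[\Pi_j\mid X,y]$. Therefore
$$\mathbb E[\mathrm{FDP}\mid X,y]\le\mathbb E\bigg[\frac{\sum_{j\in\widehat{\mathcal A}}(1-\Pi_j)}{|\widehat{\mathcal A}|\vee1}\;\bigg|\;X,y\bigg].$$
The fraction never exceeds one. When (7) holds, it is at most $\alpha+\eta'$ by (3). ∎

### B. Optimal Power

Theorem 1 shows that the relative occurrences are conservative. We now show that they lose almost nothing, under either of two conditions:

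- **(P1)** $\log d=o(\ell^{1/4})$, with no further condition on the magnitudes.
- **(P2)** $\log d=o(\ell)$, and the magnitudes are i.i.d. with a nonincreasing density on $(0,\infty)$.

Condition (P1) covers all polylogarithmic $d$. Condition (P2) is the unimodality assumption used in genomics [18]. The density is unknown and may depend on $p$, and the bounds of Section II-B are required almost surely. Theorem 1 applies under (P2) by conditioning on the magnitudes.

**Lemma 5 (Sharpness).** *Fix $\tau>0$. Let $b\ge\sqrt{\gamma\ell}/2$ and $w=bx_j+\epsilon$. Suppose that $|x_j^\top\epsilon|\le\omega$ and $\pi_j(w,b)\ge\tau$. Then, uniformly,*
$$\Phi_j(w+\varrho bx_j)\ge(1-o(1))\,\pi_j(w,b),$$
*where $\varrho=0$ under (P1), and $\varrho\to0$ is a sufficiently slow deterministic sequence under (P2).*

The proof is given in Appendix A.

**Theorem 2 (Optimality).** *Consider Setting F or G with $k\ge1$, and assume (P1) or (P2). Let $\mathcal A^*$ be any selector that controls the FDR conditionally at a fixed level $\alpha'<\alpha$. It may depend on all parameters of the model. Then*
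$$\mathrm{TPR}(\widehat{\mathcal A})\ge\mathrm{TPR}(\mathcal A^*)-o(1).$$

In particular, $\mathcal A^*$ may be the Bayes rule that ranks the variables by their exact posterior inclusion probabilities.

*Proof.* Put $t^*=\sqrt{2\log(p/k)}$ and $\chi_j=\mathbb 1\{|z_j^\circ|\ge t^*-m\}$.

*Part 1: little is lost at the active variables.* We claim that
$$\mathbb E\sum_j\Pi_j\big(\Pi_j-\Phi'(j)\big)_+\chi_j=o(k). \tag{9}$$
By (6), the left side equals $\mathbb E\sum_{j\in\mathcal A}\mathbb 1_{I_j}(\Pi_j-\Phi'(j))_+\chi_j$. By Lemma 2, it suffices to bound the contributions of $\mathbb 1\{|z_j|<T_j(\hat t)\}$ and of $(\Pi_j-\Phi_j^\circ)_+$. At an active position $j=J_a$ with $I_j$, the variable $|z_j^\circ|$ is distributed as $|b_a+Z|$ with $Z$ standard normal.

For the first contribution, consider the window
$$\big[t^*-m,\;t^*+3m+2\log d/\sqrt{\gamma\ell}\,\big].$$
The probability that $|b_a+Z|$ lies in it is $o(1)$. Under (P1), this holds because the window has length $o(1)$. Under (P2), its length is $o(\sqrt\ell)$ and the density of $b_a$ at $x$ is at most $1/x$. Now distinguish two cases, given the magnitudes.

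- If $M(t^*+m)<k/\ell$, the expected number of these scores above the window is at most $2k/\ell$.
- Otherwise, $M(t^*+m)/D(t^*+m)\ge e^{t^*m}/\ell>\ell^3$. The ratio $M/D$ is increasing because $Q$ is log-concave. Lemma 3 thus gives $\hat t<t^*+m$ with high probability. Every score above the window then passes Step 4.

In both cases the first contribution is $o(k)$.

For the second contribution, effects with $b_a<t^*/2$ can be ignored, since they have $\chi_j=1$ with probability $o(1)$. Under (P1), the claim follows from Lemma 5, because $\tau$ is arbitrary.

Under (P2), the law of $b$ is a mixture of uniform laws on intervals $[0,u]$. Hence $b$ and $(1+\varrho)b$ are within total variation distance $\varrho$. Lemma 5 then gives, for $w=bx_j+\epsilon$,
$$\mathbb E\big[\Phi_j(w)\mathbb 1\{b\ge t^*/2\}\big]\ge\mathbb E\big[\pi_j(w,b)\mathbb 1\{b\ge t^*/2\}\big]-o(1).$$
Also, $\mathbb E(\Phi_j-\pi_j)_+\le\delta(\omega)$ by (4). Consequently $\mathbb E[(\pi_j-\Phi_j)_+\mathbb 1\{b\ge t^*/2\}]=o(1)$. This proves (9).

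*Part 2: relative occurrences bound the power of every selector.* Fix $C$. Uniformly over selectors $\mathcal S$ that always satisfy $|\mathcal S|\le Ck$, we claim that
$$\mathbb E|\mathcal S\cap\mathcal A|\le\mathbb E\sum_{j\in\mathcal S}\Phi'(j)+o(k). \tag{10}$$
Condition on $X$, the magnitudes and all effects except $a$, and change measure to the model without effect $a$. Since $L_j\le e^{w_j^2/2}$,
$$\mathbb P\big(J_a\in\mathcal S,\ |s_ab_a+x_{J_a}^\top\epsilon|<t^*-m\big)\le\frac{Ck}{p-k+1}\,e^{(t^*-m)^2/2}=o(1).$$
The expected number of non-isolated effects is also $o(k)$. By (6),
$$\mathbb E|\mathcal S\cap\mathcal A|\le\mathbb E\sum_{j\in\mathcal S}\Pi_j\chi_j+o(k).$$
For every $\tau>0$ we have $\Pi_j\le\Phi'(j)+\tau+\Pi_j(\Pi_j-\Phi'(j))_+/\tau$. Thus (10) follows from (9).

*Part 3: comparison.* The FDP of a nonempty $\mathcal A^*$ is at least $1-k/|\mathcal A^*|$. Conditional control therefore forces $|\mathcal A^*|\le2k/(1-\alpha')$ with high probability. Replace $\mathcal A^*$ by $\varnothing$ otherwise. This changes its TPR by $o(1)$.

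Write $\Phi'(\mathcal S)=\sum_{j\in\mathcal S}\Phi'(j)$. Apply (10) to the selector that outputs $\mathcal A^*$ when $\mathbb E[|\mathcal A^*\cap\mathcal A|\mid X,y]>\Phi'(\mathcal A^*)$, and $\varnothing$ otherwise. Together with conditional control, this gives
$$(1-\alpha')|\mathcal A^*|\le\mathbb E\big[|\mathcal A^*\cap\mathcal A|\,\big|\,X,y\big]+o_P(k)\le\Phi'(\mathcal A^*)+o_P(k).$$
By Lemma 3, $D(\hat t)=o_P(k)$. So for every $\tau>0$, with high probability either $|\mathcal A^*|\le\tau k$ or $\mathcal A^*$ satisfies (3).

Inequality (3) is preserved if we delete the variables with $\Phi'=0$ and replace the rest by equally many top-ranked variables. In both cases, therefore,
$$\Phi'(\widehat{\mathcal A})\ge\Phi'(\mathcal A^*)-\tau k.$$
Finally, use (6), then (7) together with $\Phi'(\mathcal A^*)=O(k)$, and then (10):
$$\mathbb E|\widehat{\mathcal A}\cap\mathcal A|\ge\mathbb E\sum_{j\in\widehat{\mathcal A}}\Pi_j\ge\mathbb E\Phi'(\mathcal A^*)-\tau k-o(k)\ge\mathbb E|\mathcal A^*\cap\mathcal A|-\tau k-o(k).$$
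Let $\tau\downarrow0$. ∎

### C. Why the Positions Must Be Averaged

One might prefer an FDR guarantee for each fixed $\beta$. Under collinearity, such a guarantee is incompatible with high power.

**Theorem 3 (Necessity of averaging).** *Let the columns of $X$ form $p/3$ mutually orthogonal triples, each summing to zero. Let $1\le k=o(\sqrt p)$ and $b_a=\ell$ for all $a$. Every selector whose FDR is at most $\alpha$ for each fixed $2k$-sparse $\beta$ has $\mathrm{TPR}\le2\alpha+o(1)$. The local T-Rex selector with $\theta=1/p$ has $\mathrm{FDR}\le\alpha+o(1)$ and $\mathrm{TPR}\to1$.*

*Proof.* With high probability, no triple contains two effects. Define $\beta'$ by removing each nonzero coefficient $c$ and placing $-c$ on the other two members of its triple. Then $X\beta'=X\beta$, and the two supports are disjoint. For a nonempty selection, the FDPs with respect to $\beta$ and $\beta'$ sum to at least one. A nonempty selection thus has probability at most $2\alpha$.

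For the second claim, Setting F holds with $d=3$, $\Lambda=0$ and $\gamma=1/2$. Correlations within a triple equal $-1/2$, so $\{j:|x_j^\top y|>3\ell/4\}=\mathcal A$ with high probability. Apply Theorem 1, and apply Theorem 2 with this set as $\mathcal A^*$. ∎

## IV. Conclusion

For locally dependent predictors and randomly placed effects, the aims of the T-Rex selector can be met together. Independent dummies locate the detection threshold, and a randomized local competition accounts for collinearity. Under (P1) or (P2), knowing the covariance or the effect sizes brings no asymptotic gain in TPR.

The results have clear limits. Apart from Lemma 1 they are asymptotic, some error terms decay slowly, and no numerical study is reported. The noise variance is assumed known. Optimality is additive in the TPR, so it says nothing about relative power when even the oracle's TPR tends to zero. Pervasive factors and effects that cluster in the same neighbourhoods are not covered.

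## Appendix A: Proofs

### A. Proof of Lemma 2 (Localization)

Let $P_{ij}$ be the projection onto $\mathrm{span}(x_i,x_j)$. With high probability, $\|P_{ij}\epsilon\|\le3\sqrt\ell$ for all $i,j$. We work on this event.

**Setting F.** We have
$$z_i-z_i^\circ=\sum_{a:J_a\notin\mathcal V_i}s_ab_ax_i^\top x_{J_a}.$$
Bernstein's inequality remains valid for sampling without replacement [19]. With high probability it gives, for all $i$,
$$\sum_{a:J_a\notin\mathcal V_i}(x_i^\top x_{J_a})^2\le2k\Lambda/p+C\theta^2\ell.$$
Hoeffding's inequality for the signs then gives, with high probability,
$$\max_i|z_i-z_i^\circ|\le\eta:=CB\big(\theta\ell+\sqrt{k\Lambda\ell/p}\big)=o(1/B).$$
On $I_j$, only the effect $a$ can lie in $\mathcal V_i$ for $i\in\mathcal V_j$. Hence $|x_i^\top(y-y^\circ)|\le\eta+\theta B\le2\eta$. Since $|x_i^\top y^\circ|\le4B$, each exponent in (2) changes by $O(\eta B)=o(1)$ when $y^\circ$ is replaced by $y$. This proves the lemma in Setting F.

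**Setting G.** Write $O^*(A)$ for a quantity bounded by $p^{Cc_0}A$ with an absolute constant $C$. This absorbs fixed powers of $d$ and $\ell$. Put $\|v\|_\Sigma^2=v^\top\Sigma v$, and note that $\|\Sigma\|_{\rm op}\le d$. We use three Gaussian concentration facts. Each instance fails with probability at most $p^{-10}$.

1. For all $i,j$, we have $|2x_i^{(r)\top}x_j^{(r)}-\Sigma_{ij}|\le C\sqrt{\ell/n}$. Consequently $\mathcal V_j\subseteq\mathcal V_j^{(r)}\subseteq\mathcal G_j$, and $|\Sigma_{ij}|\le2\theta$ if $i\notin\mathcal V_j$.
2. For fixed $v$ with at most $n/2$ nonzero entries, $\|X^{(r)}v\|\le C\|v\|_\Sigma+O^*(\|v\|/\sqrt n)$. The first term bounds the unscaled Gaussian matrix divided by $\sqrt n$. For the second, the column scalings differ from one by $O(\sqrt{\ell/n})$, and the relevant submatrix has norm $O(\sqrt d)$.
3. If $\xi$ is independent of $(x_i^{(r)},x_j^{(r)})$, its projection onto their span has norm at most $C\sqrt{\ell/n}\,\|\xi\|$. This follows from rotational invariance.

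*The preliminary scores.* Fix a half $r$, and split $y^{(r)}$ into the effects in $\mathcal G_i$ and the rest. Apply Fact 1 to the first part and Facts 2 and 3 to the second. This gives
$$u_i=(\Sigma\beta)_i+O^*(1)\quad\text{for all }i.$$
For small $c_0$, every variable with $|u_i|\ge\lambda$ therefore has $|(\Sigma\beta)_i|\ge|u_i|/2$ and is adjacent to an effect. If it is adjacent only to effect $a$, then $|\Sigma_{iJ_a}|\ge\lambda/(2B)>2\theta$, so
$$J_a\in\mathcal V_i^{(r)}. \tag{11}$$

*The preliminary fit.* Let $\hat u=\sum_{\text{leads }i}u_ie_i$, and consider an isolated effect $a$. Leads of other effects cannot block any variable in $\mathcal G_{J_a}$. By (11), there are two possibilities.

- The set $\mathcal G_{J_a}$ contains no lead, and $b_a\le2\lambda$.
- It contains exactly one lead $i$, which maximizes $|u_i|$ there. Then $\mu=(\Sigma\beta)_i$ satisfies $|\mu|\ge b_a-O^*(1)$, and
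$$\|s_ab_ae_{J_a}-u_ie_i\|_\Sigma^2=b_a^2-\mu^2+(u_i-\mu)^2=O^*(b_a+1).$$

These errors are $\Sigma$-orthogonal for different isolated effects. Their squared norms sum to
$$O^*\Big(k\lambda^2+\sqrt{k\textstyle\sum_ab_a^2}\Big)=O^*(np^{-\gamma/2}).$$
Let $\beta'$ be the non-isolated part of $\beta$. Since $\mathbb E\|\beta'\|^2=O^*(np^{-\gamma})$, we have $\|\beta'\|^2\le np^{-\gamma/2}$ with high probability. The remaining leads satisfy $\sum u_i^2\le4\|\Sigma\beta'\|^2\le4d^2\|\beta'\|^2$. Altogether,
$$\|\beta-\hat u\|_\Sigma=O^*(\sqrt n\,p^{-\gamma/4}). \tag{12}$$
Also, $\|\hat u\|=O^*(\sqrt n)$ and $\|\hat u\|_\infty=O^*(B)$.

*The local responses.* On half $r'$, write
$$y^{[j]}=\epsilon^{(r')}+X^{(r')}\beta|_{\mathcal G_j}+X^{(r')}v.$$
The vector $v$ depends only on $\beta$ and half $r$, and it has at most $kd$ nonzero entries. It differs from $\beta-\hat u$ in at most $d^2$ coordinates, each by $O^*(B)$.

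The columns outside $\mathcal G_j$ are independent of column $j$. By (12) and Facts 2 and 3, the part of $v$ outside $\mathcal G_j$ contributes $O^*(p^{-\gamma/4})$ to $z_j$. The nonzero entries of $v$ inside $\mathcal G_j$ belong to subtracted leads, which lie outside $\mathcal V_j^{(r)}$. They contribute $O^*(\theta B)=O^*(p^{-\gamma/2})$, as do the effects in $\mathcal G_j\setminus\mathcal V_j$. Hence $|z_j-z_j^\circ|\le\eta:=p^{-\gamma/8}$.

Now suppose that $I_j$ holds, and write $J=J_a$. A lead within distance 2 of $j$ is adjacent only to effect $a$. By (11), it is not subtracted. So $v$ vanishes within distance 2 of $j$, and $X^{(r')}v$ is conditionally independent of the columns in $\mathcal G_j$. Applying Fact 3 on both halves gives
$$\|P_{iJ}(y^{[j]}-y^\circ)\|\le\eta\qquad(i\in\mathcal V_j). \tag{13}$$

*The relative occurrences.* Let $A_i=x_Jx_J^\top-x_ix_i^\top$. Its operator norm is $\sigma_i=\sqrt{1-(x_i^\top x_J)^2}$. Put $W_i=y^{[j]\top}A_iy^{[j]}$ and $W_i^\circ=y^{\circ\top}A_iy^\circ$. Then
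$$|W_i^\circ-b_a^2\sigma_i^2|\le6\sqrt\ell\,b_a\sigma_i+9\ell.$$
It follows that $W_i^\circ\ge-18\ell$ and $b_a\sigma_i\le C(\sqrt\ell+\sqrt{|W_i^\circ|})$. By (13),
$$|W_i-W_i^\circ|\le C\eta\big(\sqrt\ell+\sqrt{|W_i^\circ|}\big).$$
The $i$th exponent in (2) is $(W_j-W_i)/2+\omega|w_i-w_j|$.

If $W_j^\circ\ge10\ell$, the term $i=J$ makes both $\Phi(j)$ and $\Phi_j^\circ$ at most $p^{-4}$. Suppose instead that $W_j^\circ<10\ell$. Since $w_j\ge4\omega$, a term with $W_i^\circ\ge40\ell$ has exponent at most $(W_j-W_i)/4\le-7\ell$, and the same holds for $y^\circ$. Every other exponent changes by $O(\eta\sqrt\ell)$. Both sums in (2) are at least one, so $\Phi(j)=(1+o(1))\Phi_j^\circ$. ∎

### B. Proof of Lemma 3 (Termination)

Let $q$ be minimal with $2^q\ge2(k+1)$. Leads have disjoint neighbourhoods, so at most $k$ of these neighbourhoods contain an effect. On the event of Lemma 2,
$$R(t_q)\le k+\#\{j:|x_j^\top\epsilon|\ge t_q-\eta\}. \tag{14}$$
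Since $\eta\sqrt\ell\to0$, the last count has mean at most $2D(t_q)=2^{q+1}/\ell$. It is thus below $2^{q-1}$ with high probability, and the pass terminates no later than $t_q$. This gives $D(\hat t)\le4(k+1)/\ell$, and hence $\hat t\ge\sqrt{\gamma\ell}$.

Next, consider any level $t=t_q$ with $M(t)>\ell^3D(t)=\ell^22^q$. Let $U$ count the isolated effects with $b_a+s_ax_{J_a}^\top\epsilon\ge t+\eta$. On the event of Lemma 2, each of them is within distance 2 of a lead with absolute score at least $t$. These leads are distinct, so $R(t)\ge U$.

Put $\nu_a=Q(t+\eta-b_a)$ and $\nu=\sum_a\nu_a$. Then $\nu\ge M(t)/2$ and $\mathbb EU\ge(1-kd^4/p)\nu$.

The noise scores of two isolated effects have correlation at most $\theta$ in absolute value. In both settings, $\theta\ell^2\to0$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at its corner. For such scores $Z,Z'$ and $x,x'\le2\sqrt\ell$, this gives
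$$\mathbb P(Z\ge x,Z'\ge x')-Q(x)Q(x')\le C\theta e^{-\frac{x^2+x'^2}{2(1+\theta)}}\le C\theta\ell\,Q(x)Q(x').$$
Hence $\mathbb EU^2\le\nu+(1+C\theta\ell)\nu^2$. By Chebyshev's inequality,
$$\mathbb P(U<\nu/2)\le C\big(1/\nu+\theta\ell+kd^4/p\big)=o(1/\ell).$$
Since $\nu/2\ge2^q$, a union bound shows that with high probability the pass terminates at no such level. ∎

### C. Proof of Lemma 4 (Combinations of Effects)

Put $\psi(b)=Q(t-b)/Q(t)$. Admissibility says that $p^{-1}\sum_a\psi(b_a)\le2\ell^3$.

The normal hazard rate $\varphi/Q$ is increasing and convex, with slope $2/\pi$ at zero. Thus $(\log Q)''\le0$ everywhere, and $(\log Q)''\le-1/2$ on $[0,\infty)$. For $0\le b\le b'$,
$$\log\frac{\psi(b+b')}{\psi(b)\psi(b')}=\int_0^b\!\!\int_0^{b'}(\log Q)''(t-u-v)\,dv\,du\le-\tfrac12\min(b,t/2)^2. \tag{15}$$

A given set $\mathcal E$ of effects lies within distance 3 of $j$ with probability at most $(d^3/p)^{|\mathcal E|}$. Therefore
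$$\mathbb EY_2(t)\le D(t)\sum_{|\mathcal E|\ge2}(d^3/p)^{|\mathcal E|}\,\psi\Big(\sum_{a\in\mathcal E}b_a\Big).$$
Start with the largest effect in $\mathcal E$ and add the others one at a time, using (15). This gives
$$\mathbb EY_2(t)\le2\ell^3d^3(e^\rho-1)D(t),\qquad \rho=\frac{d^3}{p}\sum_a\psi(b_a)e^{-\min(b_a,t/2)^2/2}.$$

Split the last sum at $b_0=\gamma\sqrt\ell/4\le t/2$. For $b\le b_0$, we have $\psi(b)\le e^{(t+1)b}\le p^{\gamma/2}$. For $b>b_0$, the exponential factor is at most $p^{-\gamma^2/32}$. Hence
$$\rho\le d^3\big(p^{-\gamma/2}+2\ell^3p^{-\gamma^2/32}\big).$$
The lemma follows for $c_0\le\gamma^2/500$. ∎

### D. Proof of Lemma 5 (Sharpness)

Put $s=\varrho b$ and $w^+=w+sx_j$. The gaps $\Delta_i=w_j-w_i$ and $\Delta_i^+=w_j^+-w_i^+$ satisfy $\Delta_i^+\ge\Delta_i$. Since $bw_j\to\infty$,
$$\sum_{i\in\mathcal V_j}e^{-b\Delta_i^+}\le\sum_{i\in\mathcal V_j}e^{-b\Delta_i}\le\frac{1+o(1)}{\pi_j(w,b)}. \tag{16}$$
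In particular, $\Delta_i^+\ge-\log(2/\tau)/b$. The $i$th exponent in $\Phi_j(w^+)$ is
$$E_i=-\Delta_i^+\big(w_j+s-\Delta_i^+/2\big)+\omega|\Delta_i^+|.$$
Let $\Delta_0=4\log(d\ell)/b$, and distinguish three cases.

- If $\Delta_i^+>\Delta_0$, then $E_i\le-b\Delta_0/4$, because $\Delta_i^+\le w_j+s$. These terms sum to at most $1/\ell$.
- If $0\le\Delta_i^+\le\Delta_0$, then $E_i+b\Delta_i^+\le\Delta_0(2\omega+\Delta_0-s)_+$. Under (P1), this is $o(1)$. Under (P2), $2\omega+\Delta_0=o(b)$ uniformly, so the bound is zero if $\varrho\to0$ slowly enough.
- If $\Delta_i^+<0$, then $E_i+b\Delta_i^+\le\log(2/\tau)(2\omega+s+1)/b=o(1)$.

Summing over $i$ and using (16) gives $1/\Phi_j(w^+)\le(1+o(1))/\pi_j(w,b)$. ∎

## Appendix B: Computational Complexity

Computing one neighbourhood and one relative occurrence costs $O(np)$ operations. By Lemma 2 and the bound on the count in (14), Step 2 visits at most $kd+2(k+1)$ variables with high probability. Setting F therefore costs $O(np(k+1)d)$, apart from sorting.

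In Setting G, Step 1 also needs the neighbourhoods of at most $kd$ screened variables and of their neighbours. The total is $O(np(k+1)d^2)$. For polylogarithmic $d$, both costs are within a polylogarithmic factor of $k+1$ forward selection steps. The full Gram matrix is never formed.

## References

[1] J. Machkour, M. Muma, and D. P. Palomar, "The terminating-random experiments selector: Fast high-dimensional variable selection with false discovery rate control," *Signal Process.*, vol. 231, 109894, 2025. arXiv:2110.06048.

[2] E. Candès, Y. Fan, L. Janson, and J. Lv, "Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection," *J. R. Stat. Soc. B*, vol. 80, 2018.

[3] J. Machkour, M. Muma, and D. P. Palomar, "High-dimensional false discovery rate control for dependent variables," *Signal Process.*, vol. 234, 109990, 2025.

[4] T. Koka, J. Machkour, D. P. Palomar, and M. Muma, "Virtual dummies: Enabling scalable FDR-controlled variable selection via sequential sampling of null features," arXiv:2604.07464, 2026.

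[5] T. Koka and M. Muma, "Scalable variable selection under predictor dependence with adaptive virtual dummies," arXiv:2609.31257, 2026.

[6] A. Javanmard and H. Javadi, "False discovery rate control via debiased lasso," *Electron. J. Stat.*, vol. 13, 2019.

[7] E. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[8] P. Ji and J. Jin, "UPS delivers optimal phase diagram in high-dimensional variable selection," *Ann. Statist.*, vol. 40, 2012.

[9] J. Jin, C.-H. Zhang, and Q. Zhang, "Optimality of graphlet screening in high dimensional variable selection," *J. Mach. Learn. Res.*, vol. 15, 2014.

[10] T. Ahn, L. Lin, and S. Mei, "Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control," arXiv:2211.02778, 2022.

[11] J. B. Maller et al., "Bayesian refinement of association signals for 14 loci in 3 common diseases," *Nat. Genet.*, vol. 44, 2012.

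[12] G. Wang, A. Sarkar, P. Carbonetto, and M. Stephens, "A simple new approach to variable selection in regression, with application to genetic fine mapping," *J. R. Stat. Soc. B*, vol. 82, 2020.

[13] M. A. Newton, A. Noueiry, D. Sarkar, and P. Ahlquist, "Detecting differential gene expression with a semiparametric hierarchical mixture method," *Biostatistics*, vol. 5, 2004.

[14] A. Spector and L. Janson, "Controlled discovery and localization of signals via Bayesian linear programming," arXiv:2203.17208, 2022.

[15] D. Brzyski et al., "Controlling the rate of GWAS false discoveries," *Genetics*, vol. 205, 2017.

[16] P.-R. Loh et al., "Efficient Bayesian mixed-model analysis increases association power in large cohorts," *Nat. Genet.*, vol. 47, 2015.

[17] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[18] M. Stephens, "False discovery rates: A new deal," *Biostatistics*, vol. 18, 2017.

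[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
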